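# Stock co-jump networks from high-frequency prices: The sharp recovery threshold under infinite jump activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the communities of a stock co-jump network can be recovered from discretely observed prices. Common shocks have symmetric, stable-like sizes with activity index $\beta\in(0,2)$. Given a shock, stocks jump independently, with degree-corrected block probabilities bounded away from zero and below one half. The diffusive covariance is unknown, with bounded variances and some persistence in time, but no cross-sectional structure. A large panel of $N$ stocks is observed without microstructure noise, $M\to\infty$ times per unit of time, over a span $T$ that may be fixed. If idiosyncratic volatility is at most $h$, the minimax threshold for exact recovery is $\log N=C_*T(M/h^2)^{\beta/2}$, for an explicit constant $C_*$. A nearly linear-time algorithm attains it without knowing the model parameters. Almost all of the information lies in jumps too small to be detected stock by stock: discarding the returns below any diverging multiple of the Brownian scale loses a diverging factor.

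*JEL classification:* C14, C38, C58

*Keywords:* Network; Community detection; Co-jumps; Infinite activity; Exact recovery; High-frequency data

## 1. Introduction

### 1.1. Co-jumps and their detection

Ding et al. (2024) turn pairwise co-jump counts into a network of stocks. They model it by a degree-corrected block model with dependent multivariate Poisson edges (DCBM-DMP), and prove that spectral clustering recovers all communities when $\log N=o(T)$. Their theorem treats the jumps as observed. It also takes the jump rate to be finite, which forces $T\to\infty$ (their Remark 2.4).

An econometrician observes prices, and this changes the problem in two ways. Stock prices show evidence of infinitely many small jumps (Aït-Sahalia and Jacod, 2009), so a short span may contain much information. On the other hand, small jumps are hidden by diffusive moves, which are correlated and have a group structure of their own (Fan et al., 2016).

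The standard remedy is to keep only the returns above a threshold (Mancini, 2009). For one asset this costs little. In the presence of a Brownian motion, the Fisher information about the intensity of $\beta$-stable jumps has order $T(M/\log M)^{\beta/2}$, which is the number of individually detectable jumps (Aït-Sahalia and Jacod, 2012).

Jacod and Todorov (2009) and Mancini and Gobbi (2012) study co-jumps of two assets. Pelger (2019), Li et al. (2019) and Jacod et al. (2024) study common jumps in large panels with a factor structure. The last paper uses the cross-section to find jumps that the factors do not explain, and is the closest precedent for our way of locating shocks. These papers do not address community recovery.

### 1.2. Sharp thresholds for community detection

For an observed network with independent edges, exact recovery is governed by a Chernoff-type divergence (Abbe and Sandon, 2015). Gao et al. (2018) obtain the optimal error exponent under degree correction. Recent work treats degree-corrected Poisson edges (Arts, 2026) and bipartite networks (Qing, 2026).

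We borrow from this literature the strategy of refining a rough clustering by likelihood tests. In our problem, however, the network is not observed. The likelihoods depend on latent shocks and on a time-varying $N\times N$ covariance matrix, where $N$ may be exponential in a power of $M$.

### 1.3. Our contributions

We embed a conditionally independent version of DCBM-DMP in a semimartingale price model. Under Assumptions 1–4 below, we obtain three results.

First, we find the optimal misclassification exponent of a stock. It is
$$C_*M^{\beta/2}\int_0^T h_i(t)^{-\beta}\,dt,$$
where $h_i$ is the volatility that remains after hedging stock $i$ with a diversified portfolio. Theorem 2.1 attains this exponent without knowing the number of communities, $\beta$, the jump laws or the covariance. Theorem 2.2 shows that, in factor models with deterministic idiosyncratic volatilities, it cannot be improved even by an oracle that knows the model, the factors and every shock. The sharp threshold follows. In particular, recovery is possible on a fixed span, and unknown diffusive correlation costs nothing, even in the constant.

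Second, we show that detecting jumps before building the network is suboptimal. With the usual logarithmic threshold, no method can handle $\log N$ of larger order than $T(M/\log M)^{\beta/2}$. With a threshold of order $M^{-0.49}$, the limit is $TM^{0.49\beta}$.

Third, we identify what removes the logarithm. Large diffusive moves of the panel occur in directions already visible in recent returns. A shock that hits a random subset of stocks points in a new direction. This distinction requires some persistence of volatility, and we prove that the logarithmic loss is unavoidable without it.

Section 2 presents the model, the algorithm and the results. Section 3 concludes. Proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf S_{i\cdot}$ for row $i$ of a matrix $\mathbf S$. The density of the convolution $\nu*N(0,v)$ is $f(\cdot\,;\nu,v)$, and $W_1$ is the Wasserstein distance. The abbreviation "whp" means with probability tending to one. Positive constants $c,C$ may change from line to line.

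## 2. Setting and main results

### 2.1. Log price processes

On a filtered probability space, the log prices follow
$$dY_i(t)=\mu_i(t)\,dt+\boldsymbol\sigma_i(t)^{\top}d\mathbf B(t)+dX_i(t)+dZ_i(t),\qquad 1\le i\le N.$$
Here $\mathbf B$ is a Brownian motion of any dimension and $X_i$ is the co-jump component. The idiosyncratic component $Z_i$ is a pure-jump Lévy process, with jumps of size at most one compensated. The coefficients are adapted, and the matrix $\boldsymbol\sigma$ with rows $\boldsymbol\sigma_i^\top$ is càdlàg.

We observe the rescaled returns
$$r_{is}=\sqrt M\,\{Y_i(s/M)-Y_i((s-1)/M)\},\qquad 1\le s\le MT.$$
Limits are taken as $M\to\infty$. Both $N$ and $T\ge1$ may depend on $M$.

### 2.2. Modeling the co-jump network

Stock $i$ has a type $u_i=(g_i,\theta_i)$, consisting of a community $g_i\in\{1,\dots,K\}$ and a degree parameter. The types are $\mathcal F_0$-measurable and i.i.d. with law $\pi$.

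*Shocks* $(t,z,\mathbf w)$ form a Poisson process with intensity $dt\,F(dz)\,H(d\mathbf w)$, where $\mathbf w\in(0,\infty)^K$. Given a shock and the types, the jumps of $X_1,\dots,X_N$ are independent. A stock of type $u=(k,\theta)$ has jump law
$$\nu_{u,z,\mathbf w}=(1-\theta w_k)\,\delta_0+\theta w_k\,Q_z, \tag{2.1}$$
where $Q_z$ is the law of $z\xi$ for $\xi\sim Q$. Small shocks are summed symmetrically in $z$.

Formally, these jumps are generated from independent uniform marks attached to each shock. The marked shocks, $\mathbf B$ and $Z_1,\dots,Z_N$ are mutually independent, and their increments after $t$ are jointly independent of $\mathcal F_t$.

For each $x>0$, the shocks with $|z|>x$ generate a DCBM-DMP. Its latent rate is $F(|z|>x)$, and its community matrix is proportional to $\mathbb E\mathbf w\mathbf w^\top$. Ding et al. (2024) specify only the pairwise laws of the jump indicators, so conditional independence is an additional restriction.

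### 2.3. Algorithm for community detection from prices

The algorithm has one tuning constant $\eta\in(0,1)$. Put
$$\ell=\log M,\qquad m=\lceil e^{\sqrt\ell}\rceil,\qquad \lambda=\ell^{-8},\qquad n_0=\lceil\sqrt\ell\rceil.$$
Divide the sample into blocks of $m^2$ intervals and discard any remainder. The first fraction $1/\ell$ of the blocks is the *pilot period*.

- **Step I (pilot network).** In each pilot block, select the first interval, if any, in which at least $N/\ell$ stocks have $|r_{is}|>\ell^2$. Let $A_{ii'}$ be the fraction of selected intervals in which both $|r_{is}|$ and $|r_{i's}|$ exceed $\ell$.

- **Step II (cells).** Draw $\lceil\ell\rceil$ reference stocks and $\lceil\ell\rceil$ centers independently and uniformly. Label stock $i$ by the first center $i'$ for which
$$\Big|\frac{A_{ia}}{A_{ii}A_{aa}}-\frac{A_{i'a}}{A_{i'i'}A_{aa}}\Big|\le\frac1\ell\quad\text{for all reference stocks }a,$$
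and by $0$ if there is none. Split each label class into *cells* according to $\lfloor\ell^2A_{ii}\rfloor$. A cell is *large* if it has at least $N/\ell^3$ stocks. Let $\boldsymbol\Pi$ be the projection that subtracts cell averages.

Steps III–V are applied to each later block. Let $\mathbf y_1,\dots,\mathbf y_{m^2}$ be its return vectors, with entries clipped to $[-\ell,\ell]$. Put $\widehat{\mathbf S}=(Nm)^{-1}\sum_{s\le m}\mathbf y_s\mathbf y_s^\top$.

- **Step III (locating a shock).** Compute
$$\mathbf e_s=\lambda(\boldsymbol\Pi\widehat{\mathbf S}\boldsymbol\Pi+\lambda\mathbf I)^{-1}\boldsymbol\Pi\mathbf y_s.$$
Let $s^*$ maximize $\|\mathbf e_s\|$ over $s>m+1$. *Accept* the block if $\|\mathbf e_{s^*}\|^2-\|\mathbf e_{m+1}\|^2>\eta N$, and discard it otherwise.

- **Step IV (estimating its jump laws).** For a large cell $\mathcal C$, let $\widehat\phi_s$ be the empirical characteristic function of $(e_{is})_{i\in\mathcal C}$. Write $\phi^\circ_\nu$ for the characteristic function of $\nu$ centered at its mean. Choose $\widehat\nu_{\mathcal C}$ to minimize the average of
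$$|\widehat\phi_{s^*}(x)-\widehat\phi_{m+1}(x)\phi^\circ_\nu(x)|^2$$
over the grid $\mathbb G=n_0^{-1}\mathbb Z\cap[-1,1]$. The minimum is over the laws $\frac12\delta_0+\frac1{2n_0}\sum_{l\le n_0}\delta_{x_l}$ with $x_l\in\eta^{-1}\mathbb G$. Let $\widehat J_i$ be the mean of $\widehat\nu_{\mathcal C}$ for $i\in\mathcal C$, and zero outside the large cells.

- **Step V (hedging).** Put $\widehat{\boldsymbol\Gamma}=\widehat{\mathbf S}(\widehat{\mathbf S}+\eta\mathbf I)^{-1}$. With a fresh standard normal vector $\boldsymbol\zeta$, set
$$\widehat{\mathbf y}=\mathbf y_{s^*}-\widehat{\boldsymbol\Gamma}(\mathbf y_{s^*}-\widehat{\mathbf J})+\sqrt\eta\,\boldsymbol\zeta,\qquad 
\widehat v_i=\eta+N\big[(\mathbf I-\widehat{\boldsymbol\Gamma})\widehat{\mathbf S}(\mathbf I-\widehat{\boldsymbol\Gamma})\big]_{ii}.$$

- **Step VI (classification).** For large cells $\mathcal C,\mathcal D$, clip
$$\log\{f(\widehat y_i;\widehat\nu_{\mathcal C},\widehat v_i)/f(\widehat y_i;\widehat\nu_{\mathcal D},\widehat v_i)\}$$
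at $\pm\log(1/\eta)$, and sum over accepted blocks to obtain $U_i(\mathcal C,\mathcal D)$. Let $\widehat g_i$ be the label of a cell $\mathcal C$ such that $U_i(\mathcal C,\mathcal D)>0$ for every $\mathcal D$ with a different label. By antisymmetry, at most one label qualifies. If none does, choose arbitrarily.

Since $\widehat{\mathbf S}$ has rank at most $m$ and Step IV compares at most $8^{n_0}$ laws, the cost is $NTM^{1+o(1)}$ operations. Step IV combines cross-sectional characteristic functions (cf. Andersen et al., 2023) with deconvolution from a noise-only sample (Neumann, 1997).

### 2.4. Theoretical properties

The objects $K\ge2$, $\pi$, $F$, $H$, $Q$ are fixed. So are the constants $\kappa>0$, $\alpha,\beta\in(0,2)$ and $\gamma\in(0,\beta/2)$.

**Assumption 1.** The law $\pi$ has compact support $\mathcal U$ and charges every community. We have $\mathbb Ew_k=1$, and $\mathbb E\mathbf w\mathbf w^\top$ is nonsingular. For $(k,\theta)\in\mathcal U$ and $\mathbf w$ in the support of $H$, $\kappa\le\theta w_k\le\frac12-\kappa$. The law $Q$ is supported on $\{\kappa\le|\xi|\le1\}$.

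**Assumption 2.** $F$ has an even density $F'$, with $|z|^{1+\beta}F'(z)\le1/\kappa$ and $|z|^{1+\beta}F'(z)\to a_0>0$ as $z\to0$. The Lévy measure $F_i$ of $Z_i$ satisfies $\int(1\wedge|x|^\alpha)F_i(dx)\le1/\kappa$.

**Assumption 3.** $N\ge M^\gamma$, and $|\mu_i(t)|,\|\boldsymbol\sigma_i(t)\|\le1/\kappa$ for all $i,t$.

**Assumption 4.** Whp, for every $i$, $[0,T)$ can be divided into at most $TM^{\beta/2-\gamma}$ intervals on each of which $\boldsymbol\sigma_i$ oscillates by at most $M^{-\gamma}$.

**Remark 2.1.** For fixed $T$, Assumption 4 holds with a small $\gamma$ if the $\boldsymbol\sigma_i$ are uniformly Lipschitz functions of a common process with finite $p$-variation for some $p$. This covers semimartingale volatility with jumps, and rough volatility. Leverage is allowed. The covariance may also depend on the types, so it may exhibit misleading communities of its own.

Define the *hedged volatility*
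$$h_i(t)=\kappa\vee\min\big\{\|\boldsymbol\sigma_i(t)-\boldsymbol\sigma(t)^\top\mathbf a\|:\ \|\mathbf a\|^2\le1/(\kappa N)\big\}.$$
The portfolios $\mathbf a$ are well diversified in the sense of Chamberlain and Rothschild (1983). Taking $\mathbf a=0$ gives $h_i\le\kappa\vee\|\boldsymbol\sigma_i\|$.

For types $u,u'$ and $q\in[0,1]$, put
$$c_q(u,u';z,\mathbf w)=-\log\int f(y;\nu_{u,z,\mathbf w},1)^{1-q}f(y;\nu_{u',z,\mathbf w},1)^q\,dy,$$
$$D_q(u,u')=\iint c_q(u,u';z,\mathbf w)\,\frac{a_0\,dz}{|z|^{1+\beta}}\,H(d\mathbf w),\qquad C_*=\min_{u,u'}\max_{q}D_q(u,u').$$
The minimum is over $u,u'\in\mathcal U$ in different communities. By (A.2) below, $D_q$ is finite and continuous. Compactness and the nonsingularity in Assumption 1 give $C_*>0$.

**Theorem 2.1.** *Suppose Assumptions 1–4 hold. Let $\tau_i\in[\kappa^\beta T,\kappa^{-\beta}T]$ be numbers such that, whp, $\int_0^Th_i(t)^{-\beta}dt\ge\tau_i$ for all $i$. Put $I_i=C_*M^{\beta/2}\tau_i$.*

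*For every $\varepsilon>0$ and every sufficiently small fixed $\eta$, there are events $\Omega_M$ with $\mathbb P(\Omega_M)\to1$ on which the large cells carry exactly $K$ labels. After these labels are identified with the communities,*
$$\mathbb P(\{\widehat g_i\ne g_i\}\cap\Omega_M)\le e^{-(1-\varepsilon)I_i}$$
*for all $i$ and all large $M$. Hence the partition is recovered exactly whp if $\sum_ie^{-(1-\varepsilon)I_i}\to0$. The required size of $\eta$ depends only on $\varepsilon$ and the fixed parameters.*

For the converse, consider the model
$$Y_i(t)=Y_i^0(t)+\int_0^t\varsigma_i(t')\,dB_i(t')+X_i(t). \tag{2.2}$$
Here the $B_i$ are independent Brownian motions and $\varsigma_i(t)\in[\kappa,1/\kappa]$ is deterministic. The process $\mathbf Y^0$ is independent of the types, the marked shocks and the $B_i$. It may contain factors, drifts and idiosyncratic jumps.

**Theorem 2.2.** *Suppose Assumptions 1–2 and (2.2) hold, and put $I_i=C_*M^{\beta/2}\int_0^T\varsigma_i(t)^{-\beta}dt$. Consider an oracle that knows the model and observes the returns, $\mathbf Y^0$ and all shocks $(t,z,\mathbf w)$.*

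*For every $\varepsilon>0$, its Bayes error for $g_i$, conditional on the shocks, is at least $e^{-(1+\varepsilon)I_i}$ with probability $1-o(1)$, uniformly in $i$. If $\sum_ie^{-(1+\varepsilon)I_i}\to\infty$, then every estimator recovers the partition with probability tending to zero.*

**Remark 2.2.** The two exponents agree when the continuous martingale part of $\mathbf Y^0$ consists of a fixed number of pervasive factors with bounded loading matrix $\mathbf b$. The portfolio $\mathbf a=\mathbf b(\mathbf b^\top\mathbf b)^{-1}\mathbf b_{i\cdot}^\top$ has $\|\mathbf a\|^2=O(1/N)$ and removes the factors. Thus $h_i\le\varsigma_i+o(1)$ when $\kappa$ is small enough.

Taking $\tau_i=Th^{-\beta}$ and $\varsigma_i\equiv h$ gives the threshold.

**Corollary 2.1.** *Fix $h\in[\kappa,1/\kappa]$ and put $I=C_*T(M/h^2)^{\beta/2}$.*

*(i) If $\limsup(\log N)/I<1$, the algorithm with a small $\eta$ recovers the partition whp in every sequence of models satisfying Assumptions 1–4 and $h_i(t)\le h$.*

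*(ii) If $\liminf(\log N)/I>1$, then under Assumptions 1–2 every estimator fails whp, even when $\mu_i=Z_i=0$ and $\boldsymbol\sigma=h\mathbf I$ is known.*

The next two results concern thresholding and the role of persistence.

**Proposition 2.1.** *Suppose Assumptions 1–2 and (2.2) hold with $\mathbf Y^0=0$. Let $b_M\to\infty$ be deterministic, with $b_M\le\sqrt M$. If*
$$\frac{\log N}{TM^{\beta/2}b_M^{-\beta}}\to\infty,$$
*then every estimator based on the variables $r_{is}\mathbb 1_{\{|r_{is}|>b_M\}}$ fails whp to recover the partition.*

The two limits quoted in Section 1.3 correspond to $b_M\asymp\sqrt{\log M}$ and $b_M\asymp M^{0.01}$.

**Proposition 2.2.** *Let $T=1$, let the co-jump component satisfy Assumptions 1–2, and suppose $\log N/(M/\log M)^{\beta/2}\to\infty$. There are volatility processes satisfying Assumption 3 for which, with $\mu_i=Z_i=0$, every estimator fails to recover the partition with probability bounded away from zero.*

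## 3. Conclusion

Under Assumptions 1–4, prices on a fixed span determine the co-jump communities of exponentially many stocks, and the limit depends on the diffusion only through its idiosyncratic part. Reaching that limit requires jumps of the same order as the Brownian increments. The cross-section locates these jumps even though no single price series can.

The results are asymptotic, and the tuning sequences were chosen for the proofs. We have not examined finite-sample performance. Microstructure noise, stochastic shock intensities and dependence beyond (2.1) remain open.

## Appendix A. Proofs

Put $\Lambda=TM^{\beta/2}$. From now on, shock sizes $z$ and jumps are multiplied by $\sqrt M$, as the returns are. Constants $c,C$ do not depend on $\eta$, while $C_\eta$ may. Terms $o(1)$ are taken for fixed $\eta$ and are uniform in stocks and blocks.

### A.1. Preliminaries

Per unit of time, the rescaled sizes have intensity at most $CM^{\beta/2}|z|^{-1-\beta}$. On $|z|\le\ell^3$, the intensity is $(1+o(1))a_0M^{\beta/2}|z|^{-1-\beta}$.

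Summing over the shocks in interval $s$ with $|z|\le x$, define
$$V_s(x)=\sum z^2+\sum_k\Big(\sum zw_k\Big)^2.$$
Given the shocks and types, their total contribution to any stock's return has second moment at most $V_s(x)$. By symmetry of $F$,
$$\mathbb EV_s(x)\le CM^{\beta/2-1}x^{2-\beta}. \tag{A.1}$$

For two types and a common variance, the ratio of the densities $f(\cdot\,;\nu_{u,z,\mathbf w},v)$ lies in $[\kappa,1/\kappa]$. Their logarithms are Lipschitz in $\theta$, uniformly in the other arguments. By Jensen's inequality, $c_q$ is at most the Kullback–Leibler (KL) divergence, and by convexity that divergence is at most $2z^2$. Hence
$$0\le c_q\le C(1\wedge z^2). \tag{A.2}$$
With noise variance $v$, the corresponding quantity is $c_q(u,u';z/\sqrt v,\mathbf w)$. By data processing, it is nonincreasing in $v$.

Let block $j$ start at $t_j$. Let $\mathcal H_j$ be generated by $\mathcal F_{t_j}$, all triples $(t,z,\mathbf w)$, and the algorithm's earlier random draws. Given $\mathcal H_j$, the Brownian increments, idiosyncratic increments and uniform marks in the block remain independent, with their original laws.

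Call a shock *visible* if $|z|>m^{-1/4}$. Within block $j$, write $\boldsymbol\sigma=\boldsymbol\sigma(t_j)$ and $\mathbf S=\boldsymbol\sigma\boldsymbol\sigma^\top/N$. Decompose
$$\mathbf r_s=\mathbf G_s+\mathbf J_s+\mathbf E_s.$$
Here $\mathbf G_s$ is the Brownian return with volatility frozen at $t_j$, $\mathbf J_s$ comes from visible shocks, and $\mathbf E_s$ is the rest. Given $\mathcal H_j$, the $\mathbf G_s$ are i.i.d. $N(0,N\mathbf S)$.

Stock $i$ is *stable* in the block if $\|\boldsymbol\sigma_i(t)-\boldsymbol\sigma_i(t_j)\|\le M^{-\gamma}$ throughout it. On the event in Assumption 4, each stock is unstable in at most $\Lambda M^{-\gamma}$ blocks.

Put $c_0=(2-\beta)/16$. A block is *regular* if the following hold.

- **(R1)** It has at most one visible shock, has none in its first $m+1$ intervals, and satisfies $\sum_sV_s(m^{-1/4})\le m^{-2c_0}$.
- **(R2)** $\sum_{i,s}\big(E_{is}^2\wedge1+G_{is}^2\mathbb 1_{\{|G_{is}|>\ell/2\}}\big)\le m^{-c_0}N$.
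- **(R3)** $\|(Nm)^{-1}\sum_{s\le m}\mathbf G_s\mathbf G_s^\top-\mathbf S\|\le m^{-1/4}$.
- **(R4)** Its visible shock, if any, hits at least $\kappa N/2$ stocks.

We repeatedly use that $m=M^{o(1)}$ grows faster than every power of $\ell$.

**Lemma A.1.** *Whp, the irregular blocks and the visible shocks in them number at most $\Lambda m^{-c_0}$. Moreover, if block $j$ satisfies (R1), then for each $i$,*
$$\mathbb P\big(i\text{ is stable and }\max_s|E_{is}|>m^{-c_0/2}\mid\mathcal H_j\big)=o(1). \tag{A.3}$$

*Proof.* For a stable stock, $E_{is}$ is the sum of three terms.

(a) The first is the drift plus the rescaled integral of $\boldsymbol\sigma_i(t)-\boldsymbol\sigma_i(t_j)$, with the integrand set to zero when its norm exceeds $M^{-\gamma}$. By the exponential martingale inequality, this term exceeds $M^{-\gamma/2}$ in absolute value with conditional probability at most $M^{-2}$.

(b) The second is the rescaled increment of $Z_i$. Splitting its unscaled jumps at $M^{-1/2}$ shows that its square, truncated at one, has mean at most $M^{-c}$. These increments are independent across stocks, and $N\ge M^\gamma$. By Hoeffding's inequality, the cross-sectional average of the truncated squares is at most $M^{-c}$, for a smaller $c$, except with probability $M^{-2}$.

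(c) The third comes from invisible shocks and has conditional second moment at most $V_s(m^{-1/4})$.

Markov's inequality now gives (A.3).

By (A.1), the expected sum of $V_s(m^{-1/4})$ over the sample is at most $C\Lambda m^{-4c_0}$. The Gaussian tail term in (R2) has mean at most $M^{-2}$ for each $(i,s)$. On the event in Assumption 4, at most $\Lambda M^{-\gamma/2}$ blocks have more than $NM^{-\gamma/2}$ unstable stocks. By Markov's inequality, (R2) and the last part of (R1) therefore fail in $O_P(\Lambda m^{-2c_0})$ blocks.

The expected number of visible shocks that share a block with another is at most $C\Lambda m^3M^{\beta/2-1}$. The expected number in the first $m+1$ intervals of their blocks is at most $C\Lambda m^{-1/2}$.

For (R3), Jensen's inequality gives $\mathbb E\exp(c\|\mathbf G_s\|^2/N)\le2$. Truncate the matrices $\mathbf G_s\mathbf G_s^\top/N$ at Frobenius norm $\ell^2$. For $m$ independent centered Hilbert-space variables of norm at most $b$, the norm of the sum exceeds $x$ with probability at most $2e^{-x^2/(2mb^2)}$ (Pinelis, 1994). Thus (R3) fails with probability at most $M^{-2}$. Hoeffding's inequality gives the same bound for (R4). Summing over blocks completes the proof. ∎

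### A.2. The pilot network

**Lemma A.2.** *Whp, there is a set of "good" stocks, containing all but $m^{-c}N$ stocks, with the following properties.*

*(i) Two good stocks have the same label if and only if they are in the same community.*

*(ii) Good stocks in one cell have degree parameters within $C\ell^{-2}$ of each other.*

*(iii) All but $o(N)$ stocks lie in large cells. Let $u_{\mathcal C}$ be the type of a chosen good stock in a large cell $\mathcal C$. Then every $u\in\mathcal U$ is within $o(1)$ of some $u_{\mathcal C}$ in the same community.*

*Proof.* In a regular block, all but $m^{-c_0}N$ stocks satisfy $|G_{is}+E_{is}|\le\ell$ for all $s$. An interval can therefore be selected only if it contains a shock with $|z|>\ell^2/2$. In that case, $\mathbb 1_{\{|r_{is}|>\ell\}}$ is the true hit indicator for all those stocks. By (R4), a shock with $|z|\ge2\ell^2/\kappa$ is always selected.

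Let $L_0$ and $L_1$ count the pilot shocks in these two size ranges. Whp, both have order $\Lambda\ell^{-1-2\beta}$. By Lemma A.1, so does the number $L$ of selected intervals.

Let $\widehat{\mathbf X}$ be the $N\times L$ matrix of detected indicators, and let $\mathbf P$ have entries $\theta_iw_{g_i}$. For columns from irregular blocks, set $\mathbf w=(1,\dots,1)$.

The $N\times L_0$ matrix of true centered hit indicators has conditionally independent entries bounded by one. The expected sum of the fourth powers of its singular values is at most $N^2L_0+NL_0^2$. Whp, its norm, and hence that of every submatrix, is at most $M^{-c}\sqrt{NL_0}$. Adding detection errors and irregular columns gives
$$\|\widehat{\mathbf X}-\mathbf P\|\le m^{-c}\sqrt{NL},\qquad \|\widehat{\mathbf X}\widehat{\mathbf X}^\top-\mathbf P\mathbf P^\top\|_F\le2m^{-c}NL.$$

Let $\bar{\mathbf w}$ and $\widetilde{\mathbf P}$ be the averages of $\mathbf w$ and $\mathbf w\mathbf w^\top$ over the selected intervals. The errors
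$$A_{ii}-\theta_i\bar w_{g_i}\qquad\text{and}\qquad A_{ia}-\theta_i\theta_a\widetilde P_{g_ig_a}$$
then have mean square at most $4m^{-2c}$, over $i$ and over $(i,a)$ respectively.

Call $i$ good if these errors are at most $m^{-c/2}$ for all reference stocks $a$. By Markov's inequality, whp all but $m^{-c/2}N$ stocks are good, all centers are good, and all reference stocks satisfy the bound on the first error. Whp, both the centers and the reference stocks meet every community.

For good $i$, the ratio in Step II is within $Cm^{-c/2}$ of the $(g_i,g_a)$ entry of the matrix $\big(\widetilde P_{kl}/(\bar w_k\bar w_l)\big)$. The $L_1$ largest shocks have i.i.d. marks $\mathbf w$, and almost all of them are selected. Thus $\widetilde{\mathbf P}\succeq c\mathbf I$ whp, and distinct rows of the normalized matrix differ by at least a constant. This proves (i). Since $\bar w_k\ge c$, (ii) follows.

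Good stocks occupy at most $K(\ell^2+1)$ cells, so at most $CN/\ell$ of them lie outside large cells. By compactness and the law of large numbers, whp every ball of a given fixed radius centered in $\mathcal U$ contains a fraction of the stocks that is bounded below. It therefore contains a good stock of a large cell. Together with (ii), this proves (iii). ∎

We work on this pilot event from now on.

### A.3. Locating and estimating the shocks

For a shock $(z,\mathbf w)$, split its jump vector as $\mathbf J=\bar{\mathbf J}+\mathbf J^\circ$, where $\bar{\mathbf J}$ is the conditional mean. The average conditional variance of the coordinates is $z^2d(\mathbf w)$, where $d$ is $\mathcal F_0$-measurable and $\kappa^3/2\le d\le1$.

A *target shock* has $z^2d(\mathbf w)>\eta$ and $|z|\le1/\eta$. A *target block* comes after the pilot period, satisfies (R1), and contains a target shock. Being a target block is $\mathcal H_j$-measurable. Whp, there are at most $C_\eta\Lambda$ target blocks.

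**Lemma A.3.** *Whp, all but $C\eta^\beta\Lambda$ blocks after the pilot period have the following properties. The block is regular, and it is accepted if and only if it is a target block. In that case, $s^*$ is the interval of the shock, and*
$$\max_{\mathcal C}W_1(\widehat\nu_{\mathcal C},\nu_{u_{\mathcal C},z,\mathbf w})=o(1),\qquad\|\widehat{\mathbf J}-\bar{\mathbf J}\|^2=o(N). \tag{A.4}$$

We call the remaining blocks *exceptional*.

*Proof.* Whp, at most $C\eta^\beta\Lambda$ shocks have $|z|>1/\eta$. Consider a regular block without such a shock. By (R2) and (R3),
$$\sum_s\|\mathbf y_s-\mathbf G_s-\mathbf J_s\|^2\le C\ell^2m^{-c_0}N,\qquad\|\widehat{\mathbf S}-\mathbf S\|\le m^{-c}. \tag{A.5}$$

Put $\mathbf R=\lambda(\boldsymbol\Pi\mathbf S\boldsymbol\Pi+\lambda\mathbf I)^{-1}\boldsymbol\Pi$. There are at most $C\ell^3$ cells, and $\operatorname{tr}\mathbf S\le C$. The spectral theorem gives
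$$\|\mathbf R\|\le1,\qquad\|\mathbf R\boldsymbol\sigma\|^2\le\lambda N,\qquad\|\mathbf I-\mathbf R\|_F^2\le C\ell^8. \tag{A.6}$$
Also $\mathbf R\boldsymbol\sigma=\boldsymbol\Pi\boldsymbol\sigma\,\lambda(\boldsymbol\sigma^\top\boldsymbol\Pi\boldsymbol\sigma/N+\lambda\mathbf I)^{-1}$, so each row of $\mathbf R\boldsymbol\sigma$ has norm at most $2/\kappa$.

Lemma A.2 gives $\|\boldsymbol\Pi\bar{\mathbf J}\|^2\le C_\eta\ell^{-4}N$. Independence and (A.6) give $\mathbb E[\|(\mathbf I-\mathbf R)\mathbf J^\circ\|^2\mid\mathcal H_j]\le C_\eta\ell^8$. The operator in Step III differs from $\mathbf R$ by at most $\|\widehat{\mathbf S}-\mathbf S\|/\lambda$. Hence, outside an event of conditional probability $M^{-\gamma/2}$ in blocks with a visible shock,
$$\|\mathbf e_s-\mathbf R\mathbf G_s-\mathbf J_s^\circ\|^2\le C_\eta\ell^{-4}N\quad\text{for all }s. \tag{A.7}$$
In regular blocks without a visible shock, (A.7) follows directly from (A.5).

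*Acceptance.* By (A.6), $\|\mathbf R\mathbf G_s\|/\sqrt N$ is a $\sqrt\lambda$-Lipschitz function of a standard normal vector. It is within $1/\ell$ of its conditional mean except with probability $2e^{-\ell^6/2}$. That mean is bounded and does not depend on $s$.

In the interval of a shock, Chebyshev's inequality gives
$$\|\mathbf J^\circ\|^2/N=z^2d(\mathbf w)+o(1),\qquad\langle\mathbf R\mathbf G_s,\mathbf J^\circ\rangle/N=o(1),$$
except with conditional probability $M^{-\gamma/2}$. There are $O_P(\Lambda m^{1/2})$ visible shocks, so all these failures affect $o_P(\Lambda)$ blocks.

In the other blocks, $(\|\mathbf e_s\|^2-\|\mathbf e_{m+1}\|^2)/N$ equals $z^2d(\mathbf w)+o(1)$ in the interval of the shock, and $o(1)$ elsewhere. The density bound on $F$ shows that only $o_P(\Lambda)$ shocks have $z^2d(\mathbf w)$ within $o(1)$ of $\eta$. This proves the claims about acceptance and $s^*$.

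*Estimation.* Fix a target block and a large cell $\mathcal C$. By (A.7), replacing $\mathbf e_s$ by $\mathbf R\mathbf G_s+\mathbf J_s^\circ$ changes $\widehat\phi_s$ by at most $C_\eta\ell^{-1/2}$ on $[-1,1]$.

After this replacement, the Gaussian Poincaré inequality and independence of the jumps bound the conditional variance of $\widehat\phi_s(x)$ by $(\lambda N+1)/|\mathcal C|\le2\ell^{-5}$. In interval $m+1$, its mean is
$$\psi(x)=|\mathcal C|^{-1}\sum_{i\in\mathcal C}\exp\{-x^2\|(\mathbf R\boldsymbol\sigma)_{i\cdot}\|^2/2\}\ge e^{-2/\kappa^2}.$$
In the interval of the shock, its mean is $\psi(x)\phi^\circ_\nu(x)+o(1)$, where $\nu=\nu_{u_{\mathcal C},z,\mathbf w}$.

There are at most $\ell^3$ large cells. So, with conditional probability $1-o(1)$, both approximations hold in mean square over $\mathbb G$ for all large cells at once.

Let $\mathcal Q$ be the compact set of laws on $[-1/\eta,1/\eta]$ with mass at least $1/2$ at zero. The candidates in Step IV are $o(1)$-dense in $\mathcal Q$, so the minimized criterion is $o(1)$. Since $\psi$ is bounded below and the functions $\phi^\circ$ are uniformly Lipschitz on $\mathbb R$,
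$$\int_{-1}^1|\phi^\circ_{\widehat\nu_{\mathcal C}}-\phi^\circ_\nu|^2\,dx=o(1).$$

If this integral vanishes for two laws in $\mathcal Q$, they are translates of each other, by analyticity. If one has mass at least $1/2+\kappa$ at zero, it has no other atom of mass at least $1/2$, so the translation is zero. Compactness now gives the first part of (A.4). The second follows from Lemma A.2.

By Markov's inequality, (A.4) fails in only $o_P(\Lambda)$ of the remaining target blocks. ∎

### A.4. Hedging

In a target block, let $s$ be the interval of the shock and put $\boldsymbol\Gamma=\mathbf S(\mathbf S+\eta\mathbf I)^{-1}$. Define
$$\mathbf y^\circ=(\mathbf I-\boldsymbol\Gamma)\mathbf G_s+\mathbf J+\sqrt\eta\,\boldsymbol\zeta,\qquad v_i=\eta+N[(\mathbf I-\boldsymbol\Gamma)\mathbf S(\mathbf I-\boldsymbol\Gamma)]_{ii}.$$
We regard $\boldsymbol\zeta$ as drawn in every block. Given $\mathcal H_j$, the variable $y_i^\circ$ has exactly the density $f(\cdot\,;\nu_{u_i,z,\mathbf w},v_i)$.

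**Lemma A.4.** *We have $\sqrt{v_i}\le h_i(t_j)+C\sqrt\eta$. For every fixed $x>0$, the conditional probability given $\mathcal H_j$ that the target block is not exceptional, $i$ is stable, and $|\widehat y_i-y_i^\circ|+|\widehat v_i-v_i|>x$ is $o(1)$.*

*Proof.* Put $\mathbf O=\eta(\boldsymbol\sigma^\top\boldsymbol\sigma/N+\eta\mathbf I)^{-1}$. Then $v_i-\eta=\|\mathbf O\boldsymbol\sigma_i\|^2$, $\|\mathbf O\|\le1$ and $\|\mathbf O\boldsymbol\sigma^\top\|\le\sqrt{N\eta}$. For any portfolio $\mathbf a$,
$$\|\mathbf O\boldsymbol\sigma_i\|\le\|\boldsymbol\sigma_i-\boldsymbol\sigma^\top\mathbf a\|+\sqrt{N\eta}\,\|\mathbf a\|.$$
This proves the first claim.

By (A.3) and a Gaussian tail bound, we may assume that the returns of stock $i$ are not clipped and that $\max_s|E_{is}|\le m^{-c_0/2}$. The vector $m^{-1}\sum_{s\le m}G_{is}\mathbf G_s$ has conditional mean $N\mathbf S_{i\cdot}^\top$ and mean squared error at most $CN/m$. With (A.5), this gives
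$$\sqrt N\|\widehat{\mathbf S}_{i\cdot}-\mathbf S_{i\cdot}\|\le m^{-c}$$
outside an event of probability $o(1)$. In the same way, $N|\widehat S_{ii}-S_{ii}|\le m^{-c}$.

Since $\sqrt N\|\mathbf S_{i\cdot}\|\le C$, the resolvent identity yields
$$\sqrt N\|\boldsymbol\Gamma_{i\cdot}\|\le C_\eta,\qquad\sqrt N\|\widehat{\boldsymbol\Gamma}_{i\cdot}-\boldsymbol\Gamma_{i\cdot}\|\le C_\eta m^{-c}.$$
Expanding the quadratic forms shows that $\widehat v_i-v_i=o(1)$.

Finally, with $\mathbf E'=\mathbf y_s-\mathbf G_s-\mathbf J$,
$$\widehat y_i-y_i^\circ=E_i'-(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)_{i\cdot}(\mathbf y_s-\widehat{\mathbf J})-\boldsymbol\Gamma_{i\cdot}(\mathbf E'+\bar{\mathbf J}-\widehat{\mathbf J})-\boldsymbol\Gamma_{i\cdot}\mathbf J^\circ.$$
The first three terms are $o(1)$, by (A.4), (A.5) and $\|\mathbf y_s\|\le\ell\sqrt N$. The last is centered, with conditional variance at most $C_\eta/N$. ∎

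### A.5. Proof of Theorem 2.1

Write $\omega(\eta)$ for quantities that tend to zero with $\eta$, and take $\eta\le\kappa$. An index $j$ refers to target block $j$.

*Step 1: the information is large for all stocks simultaneously.* We claim that whp, for all $i,u,u',q$,
$$\sum_jc_q(u,u';z_j/\sqrt{v_{ij}},\mathbf w_j)\ge M^{\beta/2}\tau_iD_q(u,u')-\omega(\eta)\Lambda. \tag{A.8}$$

By the definition of $h_i$,
$$|h_i(t)-h_i(t')|\le\|\boldsymbol\sigma_i(t)-\boldsymbol\sigma_i(t')\|+(\kappa N)^{-1/2}\|\boldsymbol\sigma(t)-\boldsymbol\sigma(t')\|_F.$$
Pool and order the breakpoints of all stocks in Assumption 4. Cut $[0,T)$ at every $\lceil NM^{-\gamma/2}\rceil$-th pooled breakpoint, and at the breakpoints of stock $i$. There are at most $C\Lambda M^{-\gamma/2}$ cuts, and $h_i$ oscillates by $o(1)$ between consecutive cuts. The blocks containing a cut have total length $o(T)$.

By Lemma A.4, there is therefore a function $\widetilde h_i$ with these properties:

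- it is constant on blocks, takes values in $\ell^{-1}\mathbb Z\cap[\kappa,2/\kappa]$, and changes at most $C\Lambda M^{-\gamma/2}$ times;
- it satisfies $\widetilde h_i(t_j)\ge\sqrt{v_{ij}}$;
- it satisfies $\int\widetilde h_i^{-\beta}\ge\tau_i-\omega(\eta)T$, where the integral is over the blocks after the pilot period.

Only $e^{o(\Lambda)}$ functions have the first property.

Fix one such function $\widetilde h$, and fix $(u,u',q)$. Sum $c_q(u,u';z/\widetilde h(t),\mathbf w)$ over all target shocks after the pilot period. Given the types, this is a Poisson sum of bounded terms. By scaling and (A.2), its mean is at least
$$M^{\beta/2}D_q(u,u')\int\widetilde h^{-\beta}-C\big(\eta^{1-\beta/2}+\eta^\beta+o(1)\big)\Lambda.$$
By Bernstein's inequality, it falls $\eta\Lambda$ below its mean with probability at most $e^{-\Lambda/C_\eta}$.

Take a union bound over $\widetilde h$ and over a finite net for $(u,u',q)$. A fixed net suffices, because $c_q$ is uniformly continuous on the relevant compact set. By Lemma A.1, only $o(\Lambda)$ of these shocks lie outside target blocks. Monotonicity in the variance proves (A.8).

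Let $\Omega_M$ be the intersection of all the whp events obtained so far.

*Step 2: the ideal test.* Condition on the types. For $u'$ in a different community from $u_i$, put
$$\mathcal L_i(u')=\sum_j\log\frac{f(y_{ij}^\circ;\nu_{u',z_j,\mathbf w_j},v_{ij})}{f(y_{ij}^\circ;\nu_{u_i,z_j,\mathbf w_j},v_{ij})}.$$
Successive conditioning on the $\mathcal H_j$ gives
$$\mathbb E\exp\Big\{q\mathcal L_i(u')+\sum_jc_q(u_i,u';z_j/\sqrt{v_{ij}},\mathbf w_j)\Big\}=1.$$
Choose $q$ with $D_q(u_i,u')\ge C_*$. By (A.8) and Markov's inequality, for fixed $x>0$,
$$\mathbb P\big(\{\mathcal L_i(u')\ge-x\Lambda\}\cap\Omega_M\big)\le\exp\{-I_i+(x+\omega(\eta))\Lambda\}. \tag{A.9}$$
The summands are Lipschitz in the degree parameter of $u'$. A net of mesh $1/\ell$ extends (A.9) to $\sup_{u'}\mathcal L_i(u')$, at a cost of $o(\Lambda)$ in the exponent.

*Step 3: comparison with the algorithm.* Fix a large $b$. The function $\log f(y;\nu,v)$ is uniformly continuous on $[-b-1,b+1]\times\mathcal Q\times[\eta,C]$.

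Say that stock $i$ *fails* in a non-exceptional target block if it is stable there and either $|y_i^\circ|>b$ or $|\widehat y_i-y_i^\circ|+|\widehat v_i-v_i|>x_0$. This event is determined by the end of the block. By Lemma A.4, for any fixed $x_0>0$, its conditional probability is at most $p_b+o(1)$, where $p_b\to0$ as $b\to\infty$.

The probability of $\Omega_M$ together with at least $\eta^\beta\Lambda$ failures is consequently at most
$$2^{C_\eta\Lambda}(p_b+o(1))^{\eta^\beta\Lambda}.$$
Since $I_i\le C\Lambda$, we can choose $b$ so that this is at most $e^{-2I_i}$.

Take a large cell $\mathcal C$ with $u_{\mathcal C}$ within $o(1)$ of $u_i$, as in Lemma A.2. Let $\mathcal D$ be any large cell with a different label, and compare $U_i(\mathcal C,\mathcal D)$ with $-\mathcal L_i(u_{\mathcal D})$ block by block.

Exceptional blocks, failures and blocks where $i$ is unstable each contribute an error of at most $2\log(1/\eta)$. Outside the event just bounded, they number at most $C\eta^\beta\Lambda$.

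In the other target blocks, use (A.4) and uniform continuity. Clipping cannot increase the error, because the ideal log ratios are bounded by $\log(1/\kappa)$. For small $x_0$, these blocks contribute at most $\eta\Lambda$ in total. Hence, for all such $\mathcal D$ simultaneously,
$$U_i(\mathcal C,\mathcal D)\ge-\mathcal L_i(u_{\mathcal D})-\omega(\eta)\Lambda.$$

By Step 2, the cell $\mathcal C$ qualifies in Step VI, outside a subset of $\Omega_M$ of probability at most $\exp\{-I_i+\omega(\eta)\Lambda\}$. Since $I_i\ge c\Lambda$, the theorem follows. ∎

### A.6. Proof of Theorem 2.2

Subtract $\mathbf Y^0$ and condition on the shocks. The stocks, together with their types, are then independent. For stock $i$ of type $u$, the returns have a product law $P_u$ over the intervals.

Let $v_s$ be the average of $\varsigma_i^2$ over interval $s$, and put $\tau'=M^{-1}\sum_sv_s^{-\beta/2}$. Then $\tau'\asymp T$, and $\tau'\le\int\varsigma_i^{-\beta}$ by Jensen's inequality. We first show that for fixed $u,u'$ and $q\in(0,1)$,
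$$\Psi(q):=-\log\int dP_u^{1-q}dP_{u'}^q=M^{\beta/2}\tau'D_q(u,u')+o_P(\Lambda), \tag{A.10}$$
uniformly in $i$.

Fix $x>0$, and let $n_s$ count the shocks in interval $s$ with $|z|>x$. Revealing the stock's jumps at these shocks costs at most $Cn_s$ in KL divergence. For the smaller shocks, use convexity of the divergence between normal mixtures. The contribution $\Psi_s$ of interval $s$ thus satisfies
$$0\le\Psi_s\le C\{n_s+V_s(x)\}. \tag{A.11}$$

By (A.1) and independence of large and small shocks, the intervals with $n_s\ne1$ or $V_s(x)>1/\ell$ contribute at most $Cx^{2-\beta}\Lambda+o(\Lambda)$ in expectation.

In every other interval, deleting the small shocks changes each law by $O(\ell^{-1/2})$ in total variation. Hölder's inequality and the bound $e^{-c_q}\ge\kappa$ then give
$$\Psi_s=c_q(u,u';z/\sqrt{v_s},\mathbf w)+o(1).$$
The sum of these $c_q$ terms over all shocks with $|z|>x$ has variance $O(\Lambda)$. Its mean is $M^{\beta/2}\tau'D_q+O(x^{2-\beta}\Lambda)+o(\Lambda)$. Letting $x\downarrow0$ proves (A.10).

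Let $u,u'$ be in different communities. The function $q\mapsto D_q$ is concave, vanishes at $0$ and $1$, and is positive in between. It is differentiable, because $|\partial_qc_q|$ is bounded by the two KL divergences, which are $O(1\wedge z^2)$. Let $q_*$ be its maximizer, so that the derivative vanishes at $q_*$.

Put $\mathcal L=\log(dP_{u'}/dP_u)$ and $dP_*=e^{q_*\mathcal L+\Psi(q_*)}dP_u$. For $x>0$ and small $\delta>0$,
$$P_*(\pm\mathcal L>x\Lambda)\le\exp\{\Psi(q_*)-\Psi(q_*\pm\delta)-\delta x\Lambda\},$$
which tends to zero in probability by (A.10). Therefore, whp,
$$\int\min(dP_u,dP_{u'})\ge\tfrac12\exp\{-\Psi(q_*)-x\Lambda\}. \tag{A.12}$$

Take small neighborhoods in $\mathcal U$ of a pair attaining $C_*$. Both have positive $\pi$-measure. By concavity of the minimum, the Bayes error $\epsilon_i$ is at least a constant times the average of the left side of (A.12) over these neighborhoods. By Fubini's theorem, whp (A.10) and (A.12) hold for at least half of the pairs. Taking $x$ and the neighborhoods small gives $\epsilon_i\ge e^{-(1+\varepsilon)I_i}$ with probability $1-o(1)$, uniformly in $i$.

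By Markov's inequality, whp $\sum_i\epsilon_i\ge\frac12\sum_ie^{-(1+\varepsilon)I_i}$. Conditional independence bounds the probability of recovering the partition by $K!\prod_i(1-\epsilon_i)$, which tends to zero. ∎

### A.7. Proof of Proposition 2.1

Write $b=b_M$ and reveal the shocks. Consider a normal variable with mean $a$ and variance in $[\kappa^2,\kappa^{-2}]$, replaced by zero on $[-b,b]$. For $|a|\le b/2$, its Fisher information about $a$ is at most $Ce^{-cb^2}$. For any means $a,a'$, the squared Hellinger distance between the two censored laws is therefore at most $C\{1\wedge(a^2+a'^2)/b^2\}$.

Fix two types, and let $\mathsf h_s^2$ be one minus the Hellinger affinity of their censored laws in interval $s$. Use convexity, split the shocks at $|z|=b$, and apply (A.1). This gives
$$\mathbb E\mathsf h_s^2\le CM^{\beta/2-1}b^{-\beta}.$$

Let $\Xi_s=n_s+V_s(1)$, with $n_s$ defined at $x=1$. By (A.11) and data processing, $-\log(1-\mathsf h_s^2)\le C\Xi_s$. Considering separately the cases $\mathsf h_s^2\le1/2$ and $\mathsf h_s^2>1/2$, we obtain for every $A\ge1$
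$$-\log(1-\mathsf h_s^2)\le CA\,\mathsf h_s^2+C\,\Xi_s\mathbb 1_{\{\Xi_s>A\}}.$$

The Poisson sums defining $\Xi_s$ have bounded summands, and their means and variances are $O(M^{\beta/2-1})$. By Bennett's inequality, the last term has expectation at most $M^{-2}$ when $A$ is a large constant. So the negative log affinity over the whole sample has expectation at most $C\Lambda b^{-\beta}$.

The overlap of two laws is at least half their squared affinity. Averaging over the types in two communities gives $\epsilon_i\ge c\exp\{-O_P(\Lambda b^{-\beta})\}$, uniformly in $i$. Hence $\sum_i\epsilon_i\to\infty$ in probability, and the last paragraph of Section A.6 applies. ∎

### A.8. Proof of Proposition 2.2

We build a diffusion that imitates shocks. Put
$$\delta=(1-\beta/2)/2,\qquad k_0=\lceil1/\delta\rceil,\qquad\sigma_0=(k_0+1)^{-1/2}.$$
Draw i.i.d. *decoy types* from $\pi$. Let the true types equal them, except that the type of one uniformly chosen stock $i_*$ is redrawn from $\pi$. The true types are i.i.d., and with probability at least $c$ the community of $i_*$ changes.

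Give every stock an independent Brownian component with volatility $\sigma_0$. At the start of each interval, draw a Poisson number of decoys with mean $M^{-\delta}$, capped at $k_0$.

Each decoy has a mark $\mathbf w\sim H$ and its own Brownian motion. During the interval, stock $i$ loads on this Brownian motion with an independent coefficient drawn from (2.1), using $z=\sigma_0$ and its decoy type. Then $\|\boldsymbol\sigma_i\|\le1$.

The cap binds somewhere with probability $o(1)$, so we may ignore it. In the returns, a decoy acts exactly as a shock with rescaled size $z\sim N(0,\sigma_0^2)$, to which stocks respond according to their decoy types.

Reveal the decoy types. In each interval, also reveal the pooled pairs $(z,\mathbf w)$ of shocks and decoys, without saying which are which. A pooled point is a true shock, independently of the others, with probability
$$\varrho(z)\le CM^{-\delta}|z|^{-1-\beta}e^{z^2/(2\sigma_0^2)}.$$
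With $x=M^{-\delta/12}$ and a small $c$, we have $\varrho(z)\le M^{-\delta/2}$ for $x<|z|\le c\sqrt\ell$.

Compare the conditional law of the returns with the law under which every stock always responds by its decoy type. Only stock $i_*$ differs. At a pooled point with $|z|>x$, its hit probability changes by at most $\varrho(z)$, which costs $C\varrho(z)^2$ in KL divergence. The expected sum of $\varrho^2$ over pooled points equals the expected sum of $\varrho$ over true shocks.

For $|z|\le x$, couple the decoy contributions identically and apply (A.1) to the true shocks. The expected total divergence is at most
$$C\Lambda\big(\ell^{-\beta/2}+x^{-\beta}M^{-\delta/2}+x^{2-\beta}\big)=o(\log N).$$

By Fano's inequality, $i_*$ can be identified only with probability $o(1)$. When its community has changed, the true partition and the decoy types identify $i_*$ whp. Exact recovery thus has probability at most $1-c+o(1)$. ∎
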